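# Tight Approximation Thresholds for Constant Prices in Fluid Network Revenue Management Under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sellers commit to one price per product and afterwards control only availability. In the deterministic (fluid) network problem under the Markov chain choice model, Kleywegt and Shao showed that this commitment costs nothing and that a convex program finds the best prices. They assume price intervals and exponential purchase probabilities that do not change over time. We determine what can be computed when these assumptions are relaxed. To each product we assign the smallest ratio $\gamma\in[1/2,1]$ between its profit curve and the concave envelope of that curve. With finite price menus, one linear program gives constant prices that earn at least $\min_j\gamma_j$ times the optimum. Our main result is that, for every fixed product with $\gamma<1$, no constant factor above $\gamma$ is achievable in polynomial time on networks of copies of that product, unless P = NP. Hence the approximation threshold is $1/2$ for arbitrary menus. It is $(1+e^{-h/2})/2$ for exponential demand on a price grid whose steps change demand by a factor of at most $e^h$. As $h\to0$, the loss $h/4+o(h)$ is unavoidable even if no two products share a resource. For finite menus and a fixed number of resources, we give a polynomial-time approximation scheme.

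## 1 Introduction

Prices are often harder to change than availability, and they are often taken from a short list. An airline, for example, may file one fare for each itinerary from a set of approved price points. It then opens and closes itineraries so that no flight leg is oversold. The fares must be chosen together, because itineraries compete for seats and for customers.

Under the Markov chain (MC) choice model, three fluid problems close to this one can be solved efficiently:

(i) the problem in which prices are given and only availability is controlled (Feldman and Topaloglu, 2017);

(ii) the problem in which prices come from finite menus and may change at any time, which is a linear program (see Lemma 4.1);

(iii) the problem in which prices are constant, lie in intervals, and enter the purchase probabilities exponentially (Kleywegt and Shao, 2022).

None of these covers constant prices from a menu.

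This paper finds the best approximation factor for that problem, assuming P $\ne$ NP. The factor is a number $\gamma$ that can be read off a single product, and it measures how much that product can gain from changing its price. It is not hard to earn a fraction $\gamma$ of the optimum. Our main result, Theorem 5.2, is that no efficient algorithm does better, even when it is compared only with the best *constant* prices. This holds separately for every price set and demand curve with $\gamma<1$. Table 1 lists the consequences.

| Setting (constant prices, fluid model) | Achievable factor | NP-hard factor |
|---|---|---|
| Intervals, exponential demand | $1$ (Kleywegt and Shao, 2022) | none |
| Arbitrary menus | $1/2$ | $1/2+\varepsilon$ |
| $h$-grids | $(1+e^{-h/2})/2$ | $(1+e^{-h/2})/2+\varepsilon$ |
| $h$-grids, no shared resources | $1-h/4$ | $1-(1/4-\varepsilon)h$, for $h<h_0(\varepsilon)$ |
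| Menus, fixed number of resources | $1-\varepsilon$ | $1$ |
| Intervals, exponential demand, two booking periods | $1/2$ | $1/2+\varepsilon$ |

*Table 1: All rows but the first are proved in this paper. Section 3 defines $h$-grids. In the first and last rows, the factor is achieved up to the accuracy of a conic solver.*

The closest work is Kleywegt and Shao (2022). Their Theorem 5.1 states that constant prices are optimal in setting (iii). Their Remark 2.1 observes, with a one-product example, that this can fail once prices are discretized. They do not quantify the failure or consider how to find the best constant prices in that case. The closest result in form is that of Barman et al. (2021), who find the approximation threshold of a coverage problem for each fixed sublinear concave utility. We know of no earlier tight threshold for the problem studied here.

Section 2 reviews related work. Section 3 describes the choice model and defines $\gamma$. Section 4 formulates the problem and gives the algorithms. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

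## 2 Related Literature

*Revenue Management Under the MC Model:* Blanchet et al. (2016) developed the MC model and solved its assortment problem. Feldman and Topaloglu (2017) reduced the fluid network problem with given prices to a small linear program. Dong et al. (2019) introduced prices into the model, and Kleywegt and Shao (2022) combined the two decisions. Désir et al. (2020) showed that a cardinality constraint makes the assortment problem APX-hard. In our problem, assortments are unrestricted and may be mixed over time.

*Discrete Prices:* Without resource constraints, pricing from finite menus is tractable under the multinomial logit (MNL) model and the nested logit model (Davis et al., 2013; Gallego and Topaloglu, 2014). Under a mixture of two MNL models, it is NP-hard with two price levels (Zhu et al., 2026). With limited inventory, the fluid solution for one product may need two prices (Gallego and van Ryzin, 1994). This is a form of the ironing of Myerson (1981). Ma et al. (2021) analyze preplanned price calendars for discrete and irregular demand. Our algorithm in Section 4.1 applies the familiar idea of ironing and then keeping one price.

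*Nonconcave Maximization:* Replacing each term of a separable objective by its concave envelope causes an additive error controlled by the number of constraints (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Our lower bound shows that, with many packing constraints, the worst-case multiplicative guarantee of this method cannot be improved. Our approximation scheme follows the enumeration method of Frieze and Clarke (1984) for knapsack problems, with an extra step to handle substitution.

Our reduction starts from Label Cover, as do those of Feige (1998) and Barman et al. (2021). It encodes labels by the biased long code (Bellare et al., 1998; Dinur and Safra, 2005) and decodes them by squared Fourier coefficients (Håstad, 2001). These tools are standard. The point specific to our setting is that sales are continuous and can always be reduced. The encoding must therefore be enforced by upper bounds on sums of sales alone.

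**Remark 2.1.** Consider one product with zero cost, a unit mass of customers, and inventory $1/2$. All customers buy at price 1, and a quarter of them buy at price 2. Either price alone earns $1/2$. Charging 1 for a third of the time and 2 for the rest earns $2/3$, so the ratio is $3/4$. Theorem 5.2 turns this example into a computational barrier: on networks of such products, it is NP-hard to earn more than $3/4+\varepsilon$ of the profit of the best constant prices.

## 3 Markov Chain Choice Model

Let $\mathcal J$ be a set of $J$ products. Product $j$ has a *type* $(X_j,Q_j,\psi_j)$, which consists of a set of allowed prices, a purchase probability function and a unit cost. A customer starts at product $j$ with probability $\theta_j$. If she visits $i$ and does not buy it, she moves to $j$ with probability $\rho_{ij}$, and she leaves with probability $1-\sum_j\rho_{ij}$. We assume:

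1. $\theta\ge0$ and $\sum_j\theta_j=1$;
2. $\rho\ge0$, its row sums are at most 1, and $\rho^n\to0$;
3. $X_j$ is a nonempty compact subset of $(\psi_j,\infty)$, and $Q_j:X_j\to(0,1]$ is continuous and nonincreasing.

Given an assortment $\mathcal A$ and prices $x$, put $q_j=\mathbf 1(j\in\mathcal A)Q_j(x_j)$. The expected visits $v$ and sales $d$ are the unique solution of

$$v_j=\theta_j+\sum_i\rho_{ij}(v_i-d_i),\qquad d_j=q_jv_j\qquad(j\in\mathcal J).\tag{Balance}$$

The first equation gives

$$v=v(d):=v^0-(I-\rho^\top)^{-1}\rho^\top d,\qquad v^0:=(I-\rho^\top)^{-1}\theta .$$

Since $(I-\rho^\top)^{-1}\ge0$, the affine map $v(\cdot)$ is nonincreasing. Selling less never reduces the visits to any product. The case $\rho=0$ is that of independent demands.

A type is a *menu* if its price set is finite. A menu is an *$h$-grid* if $Q(x)=\exp(\alpha-\beta x)$ for some $\alpha$ and some $\beta>0$, and consecutive prices differ by at most $h/\beta$. When menus are part of the input, their prices and purchase probabilities are listed explicitly. All input data are rational.

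The *profit curve* of a type $(X,Q,\psi)$ is

$$f(q):=\max_{x\in X}\ (x-\psi)\min\{q,Q(x)\},\qquad q\in[0,1].$$

It is the largest profit per visit that one price can earn while selling at most $q$ units per visit. Let $m=\max X-\psi$. Then $f$ is nondecreasing and $m$-Lipschitz, and $f(q)/q$ is positive and nonincreasing on $(0,1]$. The concave envelope of $f$ is

$$\hat f(q)=\max\big\{(1-p)f(q^-)+pf(q^+)\ :\ (1-p)q^-+pq^+=q,\ \ p,q^-,q^+\in[0,1]\big\},$$

and it is also nondecreasing. Define

$$\gamma:=\min_{0<q\le1}\frac{f(q)}{\hat f(q)}.$$

The minimum exists because both functions are continuous and equal $mq$ near 0.

**Lemma 3.1.**

(a) *Every type has $\gamma\ge1/2$.*

(b) *Every $h$-grid has $\gamma\ge(1+e^{-h/2})/2$.*

(c) *For $A>1$, let $\tau_A$ be the menu with $X=\{1,A\}$, $\psi=0$, $Q(1)=1$ and $Q(A)=A^{-2}$. It is a $(2\ln A)$-grid with $\gamma=(1+1/A)/2$.*

(d) *A menu has $\gamma=1$ if and only if its highest price maximizes $(x-\psi)Q(x)$ over the menu.*

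*Proof.* See Appendix A.1. ∎

By (d), a menu has $\gamma<1$ whenever there is a real trade-off between margin and volume.

## 4 Network Revenue Management with Constant Prices

There are $R$ resources. Resource $r$ has capacity $b_r\ge0$, and one unit of product $j$ uses $\phi_{rj}\ge0$ units of it. We rescale so that a unit mass of customers arrives uniformly over $[0,1]$. The seller chooses measurable assortments $\mathcal A(t)$ and prices $x(t)\in\prod_jX_j$, which determine $v(t)$ and $d(t)$ through (Balance). The fluid problem is

$$\begin{aligned}Z^{\rm dyn}:=\sup\quad&\int_0^1\sum_j(x_j(t)-\psi_j)\,d_j(t)\,dt\\ \text{s.t.}\quad&\int_0^1\sum_j\phi_{rj}\,d_j(t)\,dt\le b_r\qquad\forall r.\end{aligned}\tag{DP}$$

Problem (CP) is (DP) with the added requirement that $x(t)$ be constant. Assortments may still change. We denote its value by $Z^{\rm con}$.

### 4.1 The Reduced Problem

We first record the linear programming facts that we need. Give each product $j$ a finite set $O_j$ of *options*. Option $o$ has a purchase probability $q_o\in[0,1]$ and a margin $m_o\ge0$. Each $O_j$ contains a null option with $q_o=0$, which stands for not offering $j$. A price $x$ corresponds to the option with $q_o=Q_j(x)$ and $m_o=x-\psi_j$. Let $y_o$ be the number of visits that meet option $o$, and consider

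$$\begin{aligned}\max_{y\ge0}\quad&\sum_j\sum_{o\in O_j}m_oq_oy_o\\ \text{s.t.}\quad&\sum_{o\in O_j}y_o=\theta_j+\sum_i\rho_{ij}\sum_{o\in O_i}(1-q_o)y_o&&\forall j,\\&\sum_j\phi_{rj}\sum_{o\in O_j}q_oy_o\le b_r&&\forall r.\end{aligned}\tag{LP}$$

A feasible $y$ has sales $d_j=\sum_{o\in O_j}q_oy_o$ and visits $\sum_{o\in O_j}y_o=v_j(d)\le v_j^0$.

**Lemma 4.1.**

(a) *At a vertex of (LP), at most $R$ products have more than one positive variable.*

(b) *Ignoring capacities, the total sales vectors attainable at constant prices $x$ are exactly those with $0\le d_j\le Q_j(x_j)v_j(d)$ for all $j$. For rational data, a schedule of assortments attaining $d$ can be found in polynomial time.*

(c) *If all types are menus and every price is an option, the value of (LP) is $Z^{\rm dyn}$.*

These facts are not new. Parts (a) and (c) are standard for constrained Markov decision processes (Altman, 1999). Part (b) is due to Feldman and Topaloglu (2017) and, in this form, to Kleywegt and Shao (2022). Appendix A.2 has a short proof.

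Next, let

$$\mathcal D:=\Big\{d\ :\ 0\le d\le v(d),\ \ \sum_j\phi_{rj}d_j\le b_r\ \ \forall r\Big\}.$$

Below, a term with $v_j(d)=0$ is read as zero.

**Lemma 4.2.** *We have*

$$Z^{\rm con}=\max_{d\in\mathcal D}\ \sum_jv_j(d)\,f_j\big(d_j/v_j(d)\big),\tag{RP1}$$

$$Z^{\rm dyn}\le\max_{d\in\mathcal D}\ \sum_jv_j(d)\,\hat f_j\big(d_j/v_j(d)\big).\tag{RP2}$$

*For menus, any rational $d\in\mathcal D$ can be converted in polynomial time into a solution of (CP) whose profit is the objective value of (RP1) at $d$.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.3.** *Let $\gamma=\min_j\gamma_j$. Then $Z^{\rm con}\ge\gamma Z^{\rm dyn}$. If all types are menus, a solution of (CP) that earns at least $\gamma Z^{\rm dyn}$ can be found in polynomial time.*

*Proof.* Take an optimal $d$ in (RP2), and use $f_j\ge\gamma\hat f_j$ in (RP1). For a menu, $\hat f_j$ is the minimum of at most $|X_j|+1$ affine functions, so (RP2) is a linear program. ∎

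### 4.2 Fixed Number of Resources

The factor $\gamma$ can be beaten when there are few resources.

**Theorem 4.4.** *Suppose that all types are menus and $R\ge1$. Let $n=\sum_j|X_j|$ and $0<\varepsilon<1/2$. A solution of (CP) that earns at least $(1-2\varepsilon)Z^{\rm con}$ can be found in time $(n+1)^{2R/\varepsilon^2}$ times a polynomial in the input size.*

*Proof.* See Appendix A.4. ∎

**Remark 4.1.** Exact solution is NP-hard with one resource. Take $\rho=0$ and products of type $\tau_2$, each using one unit of a resource of capacity $5/8$. Here $f(q)\le(1+2q)/3$, with equality only at $q=1/4$ and $q=1$. By (RP1), $Z^{\rm con}=3/4$ if and only if some set of products has total $\theta$ equal to $1/2$. This is the Partition problem.

## 5 Lower Bounds for Constant Prices

We say that (CP) is *hard to approximate within $c$* if it is NP-hard to distinguish $Z^{\rm con}\ge H$ from $Z^{\rm con}<cH$ for a target $H$. A type that is called *fixed* is not part of the input. We proceed in three steps.

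1. We show that it is hard to tell whether a packing polyhedron contains a 0/1 vector of density $p$, or only vectors that hardly exceed $p$.
2. We represent the packing constraints by resources, which gives the factor $\gamma$.
3. We represent the same constraints by substitution, so that no resource is shared.

### 5.1 A Packing Problem

A *$(p,D)$-system* consists of sets $F_1,\dots,F_K\subseteq\{1,\dots,N\}$ and rational numbers $c_1,\dots,c_K$. They define the polyhedron

$$P=\Big\{z\in\mathbb R^N:\ \sum_{i\in F_k}z_i\le c_k\ \ \forall k\Big\},$$

and they must satisfy:

(P1) $p|F_k|\le c_k\le|F_k|$ for every $k$;

(P2) each index $i$ lies in at most $D$ of the sets;

(P3) every $z\in P$ has $\sum_iz_i\le pN$.

**Lemma 5.1.** *For every rational $p\in(0,1)$ and every $\delta>0$, there is an integer $D$ such that it is NP-hard to distinguish the following two kinds of $(p,D)$-systems.*

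- *Yes: $P$ contains a 0/1 vector with exactly $pN$ ones.*
- *No: every $z\in P$ satisfies $\sum_i\max\{z_i-p,0\}\le\delta N$.*

*Proof.* See Appendix A.5. ∎

The No case covers all real vectors, including those with negative entries. This matters because the seller may give up most sales of some products to make room for others.

### 5.2 Shared Resources

The concave envelope at a sales level $\bar q$ is obtained by mixing two levels $q^-<\bar q<q^+$. A seller who changes prices can mix them over time. A seller with constant prices can instead mix them across products, provided the capacities allow it. Lemma 5.1 shows that it is hard to tell whether they do.

**Theorem 5.2.** *Fix any type with $\gamma<1$ and any $\varepsilon\in(0,1-\gamma)$. Consider instances in which all products have this type, $\rho=0$, $\theta$ is uniform, and $\phi_{rj}\in\{0,1\}$.*

(a) *On these instances, (CP) is hard to approximate within $\gamma+\varepsilon$.*

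(b) *If the type is a menu with rational data, it is NP-hard to distinguish $Z^{\rm con}=Z^{\rm dyn}$ from $Z^{\rm con}<(\gamma+\varepsilon)Z^{\rm dyn}$.*

*Proof.* See Appendix A.6. ∎

Theorems 4.3 and 5.2 divide all types into two classes. If $f$ is concave, constant prices are optimal on every network of products of that type. If $f$ is not concave, they are not always optimal, and (CP) has no polynomial-time approximation scheme unless P = NP. By (b), one cannot even efficiently tell whether constant prices lose nothing or lose almost as much as Theorem 4.3 allows.

### 5.3 Separate Inventories

In Theorem 5.2, the number of resources per product is a large constant that depends on $\varepsilon$ and on the type. We now turn to the opposite case. An instance has *separate inventories* if $\phi$ is the identity matrix. If also $\rho=0$, then (CP) splits into one-product problems. A single substitution step makes it hard.

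**Theorem 5.3.** *Consider instances with separate inventories and $\rho^2=0$.*

(a) *For every fixed type with $\gamma<1$, there is a $c<1$ such that (CP) is hard to approximate within $c$, even if each product either has this type or has a single allowed price.*

(b) *For every $\varepsilon\in(0,1/4)$, there is an $h_0>0$ with the following property. For each fixed $h\in(0,h_0)$, (CP) with $h$-grids is hard to approximate within $1-(1/4-\varepsilon)h$.*

*Proof.* See Appendix A.7. ∎

Theorem 4.3 gives the factor $(1+e^{-h/2})/2\ge1-h/4$, so the constant $1/4$ in (b) is the best possible.

### 5.4 Special Cases

We first state the thresholds for menus and grids. They also hold under the MNL model. To see that our model contains it, take $\theta_j=1/J$ and $\rho_{ij}=\lambda/J$ for some $\lambda\in(0,1)$. Then (Balance) gives

$$d_j=\frac1\lambda\cdot\frac{a_j}{1+\sum_ia_i},\qquad a_j=\frac{\lambda q_j}{J(1-\lambda)}.$$

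These are the sales to a mass $1/\lambda$ of MNL customers with attractions $a_j$. Every MNL model with finite menus has this form, up to the scale of the market, for $\lambda$ close enough to 1.

**Theorem 5.4.** *Let $c=1/2$ for the class of all menus. Let $c=(1+e^{-h/2})/2$ for the class of $h$-grids, where $h>0$ is fixed. For each class, (CP) has a polynomial-time $c$-approximation and is hard to approximate within $c+\varepsilon$ for every $\varepsilon\in(0,1-c)$. This holds under the MC model, under the MNL model, and under independent demands. Two allowed prices per product suffice for the hardness.*

Finally, we keep the price intervals and exponential demand of Kleywegt and Shao (2022), but let the demand parameters change once. For example, leisure travelers may book before business travelers.

**Theorem 5.5.** *Suppose that prices lie in intervals and must be constant on $[0,1]$. Suppose that purchase probabilities are exponential, with parameters $(\alpha_j,\beta_j)$ that may differ between $[0,1/2]$ and $(1/2,1]$. Solving two one-period conic programs gives a $1/2$-approximation. For every $\varepsilon\in(0,1/2)$, the problem is hard to approximate within $1/2+\varepsilon$, even when $\rho=0$.*

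*Proof of Theorems 5.4 and 5.5.* See Appendix A.8. ∎

## 6 Conclusion

In the fluid network problem under the MC model, the optimality of constant prices extends exactly to the types with a concave profit curve. For menus, the worst-case loss from keeping prices constant equals the worst-case loss that efficient algorithms must accept when choosing those prices, assuming P $\ne$ NP. The resulting factor is $(1+e^{-h/2})/2$ on $h$-grids and $1/2$ in general. For separate inventories, we determined the threshold only to first order in $h$. Its value on coarse grids remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $0\le q^-<q<q^+\le1$, with $q=(1-p)q^-+pq^+$. Since $f(q^-)\le f(q)$ and $f(q^+)\le f(q)q^+/q$,

$$\frac{(1-p)f(q^-)+pf(q^+)}{f(q)}\le1-p+\frac{pq^+}{q}=1+\frac{q^-+q^+-q-q^-q^+/q}{q^+-q^-}\le\frac{2}{1+\sqrt{q^-/q^+}}.\tag{1}$$

The last step uses $q+q^-q^+/q\ge2\sqrt{q^-q^+}$. This proves (a).

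For (b), the origin and the points $(Q(x),(x-\psi)Q(x))$, $x\in X$, lie on the concave curve $q\mapsto q\,((\alpha-\ln q)/\beta-\psi)$. Let $g$ interpolate these points linearly from the origin up to the highest one, and be constant afterwards. Then $g$ is concave and nondecreasing, $g(0)=0$, and $g(Q(x))\ge(x-\psi)Q(x)$ for all $x\in X$. Hence $g\ge f$, and so $g\ge\hat f$.

We have $g=f$ at the interpolation nodes, on the first segment, and on the constant part. Every other segment is therefore a chord of $f$ whose endpoints satisfy $q^-/q^+\ge e^{-h}$. Now apply (1).

For (c), the menu is exponential with $\alpha=\beta=2\ln A/(A-1)$, and

$$f(q)=\max\{q,\min\{Aq,1/A\}\}.$$

Both inequalities in (1) are equalities at $(q^-,q,q^+)=(A^{-2},A^{-1},1)$. Thus the bound in (b) is attained.

For (d), let $\bar x=\max X$. If $\bar x$ is a maximizer, then $f(q)=m\min\{q,Q(\bar x)\}$, which is concave. Otherwise $f(1)>mQ(\bar x)$. All other margins are smaller than $m$, so $f$ equals $mQ(\bar x)$ on an interval to the right of $Q(\bar x)$. A function that is constant on an interval and later increases is not concave. ∎

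### A.2 Proof of Lemma 4.1

Let $y$ be a vertex, and let $S$ be the set of products with positive visits. For $j\notin S$, all terms on the right side of the balance row of $j$ are nonnegative and sum to zero. So no positive variable has a nonzero coefficient in that row. The positive variables thus appear in at most $|S|+R$ rows, and at a vertex there are at most that many of them. Each product in $S$ has at least one, which proves (a).

Now delete the resource rows. By (a), each vertex of the remaining polytope uses at most one option per product. Since (Balance) has a unique solution, that vertex describes a single assortment and price vector. Every feasible $y$ is a convex combination of vertices, and the weights serve as durations. Such a combination can be found in polynomial time by the algorithmic form of Carathéodory's theorem. Conversely, any schedule that uses these options gives a feasible $y$, by integrating the visits to $j$ over the times when each option is in force.

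Restoring the resource rows gives (c). For (b), give product $j$ the null option and the price $x_j$. Their variables are $v_j(d)-d_j/Q_j(x_j)$ and $d_j/Q_j(x_j)$. They are nonnegative exactly under the stated inequalities. ∎

### A.3 Proof of Lemma 4.2

Take a feasible solution of (DP), and let $d=\int_0^1d(t)\,dt$. Since $v(\cdot)$ is affine, $\int_0^1v(t)\,dt=v(d)$, and so $d\in\mathcal D$. At time $t$, product $j$ earns at most $v_j(t)f_j(q_j(t))$. By Jensen's inequality, its total profit is at most $v_j(d)\hat f_j(d_j/v_j(d))$. This proves (RP2).

If prices are constant, then $d_j\le Q_j(x_j)v_j(d)$. Hence $(x_j-\psi_j)d_j\le v_j(d)f_j(d_j/v_j(d))$, which gives "$\le$" in (RP1).

Conversely, let $d\in\mathcal D$. Choose a price $x_j$ that attains $f_j(d_j/v_j(d))$, or any price if $v_j(d)=0$. Put

$$d_j'=\min\{d_j,\ Q_j(x_j)v_j(d)\}.$$

Since $d'\le d$, the capacities are respected and $v(d')\ge v(d)$. Thus $d'_j\le Q_j(x_j)v_j(d')$, and Lemma 4.1(b) gives a schedule with sales $d'$. Its profit is $\sum_jv_j(d)f_j(d_j/v_j(d))$. ∎

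### A.4 Proof of Theorem 4.4

Products with $v_j^0=0$ are never visited, so we discard them. Theorem 4.3 gives a number $Z_0$ with $Z_0\le Z^{\rm con}\le2Z_0$. We may assume that $Z_0>0$. Put $w=\varepsilon Z_0/R$.

*Algorithm.* Enumerate all sets $S$ of at most $2R/\varepsilon^2$ products, together with one price for each product in $S$. For each choice, set up (LP) as follows. Besides the null option, a product in $S$ has only its chosen price. A product $j\notin S$ has one option for each $x\in X_j$, with margin $x-\psi_j$ and purchase probability

$$\min\Big\{Q_j(x),\ \frac{w}{(x-\psi_j)v_j^0}\Big\}.$$

Find an optimal vertex. Set to zero the sales of each product outside $S$ that has more than one positive variable. Return the best solution obtained over all choices.

*Feasibility and rounding loss.* Each product that is still sold has one price $x_j$, and its sales are at most $Q_j(x_j)$ times its visits in (LP). Removing sales cannot reduce visits, so Lemma 4.1(b) gives a feasible solution of (CP). A product $j\notin S$ earns at most $w/v_j^0$ per visit and has at most $v_j^0$ visits. By Lemma 4.1(a), the rounding loses at most $Rw\le\varepsilon Z^{\rm con}$.

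*A good choice exists.* Let $x^*$ and $d^*$ be optimal prices and total sales for (CP), and let $d=(1-\varepsilon)d^*$. Then

$$v(d)=(1-\varepsilon)v(d^*)+\varepsilon v^0\ge\varepsilon v^0.$$

Put $q_j=d_j/v_j(d)$, which is at most $Q_j(x_j^*)$. We obtain

$$\sum_j(x_j^*-\psi_j)q_jv_j^0\le\frac1\varepsilon\sum_j(x_j^*-\psi_j)d_j\le\frac{2Z_0}{\varepsilon}.$$

So the set $S=\{j:(x_j^*-\psi_j)q_jv_j^0>w\}$ has at most $2R/\varepsilon^2$ elements. Choose this set with the prices $x^*_j$. For every product $j$, the option of price $x_j^*$ then has purchase probability at least $q_j$. Mixing it with the null option represents $d$ in (LP). The value of (LP) is therefore at least $(1-\varepsilon)Z^{\rm con}$. ∎

### A.5 Proof of Lemma 5.1

A Label Cover instance consists of a bipartite graph $(U,W,E)$, label sets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uw}:\Sigma_W\to\Sigma_U$ for each edge $uw$. A labeling $(t_u)_{u\in U}$, $(s_w)_{w\in W}$ satisfies the edge $uw$ if $\pi_{uw}(s_w)=t_u$. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

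> For every $\eta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\eta$ of them. This holds when all vertices of $U$ have degree $D_U$, all vertices of $W$ have degree $D_W$, and $D_U$, $D_W$, $|\Sigma_U|$, $|\Sigma_W|$ depend only on $\eta$.

Take $\eta=\delta^2$. Let $\Gamma(u)\subseteq W$ be the set of neighbors of $u$.

*Construction.* Write $p=a/B$ with positive integers $a$ and $B$, and let $\Omega=\{1,\dots,B\}^{\Sigma_W}$. For $s\in\Sigma_W$, define $\xi_s(\omega)=\mathbf 1(\omega_s\le a)$. Under the uniform measure on $\Omega$, the functions $\xi_s$ are independent with mean $p$. For $S\subseteq\Omega$, put

$$\kappa(S,s)=\frac1{|\Omega|}\sum_{\omega\in S}(\xi_s(\omega)-p).$$

The functions $\xi_s-p$ are orthogonal with squared norm $p(1-p)$. Bessel's inequality, applied to the indicator of $S$, gives

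$$\sum_{s\in\Sigma_W}\kappa(S,s)^2\le p(1-p)\le1.\tag{2}$$

The coordinates of $z$ are the pairs $(w,\omega)\in W\times\Omega$, so $N=|W||\Omega|$. A *local labeling* at $u$ consists of a label $t$ and labels $(s_w)_{w\in\Gamma(u)}$ with $\pi_{uw}(s_w)=t$ for all $w\in\Gamma(u)$. For each $u\in U$ and each family $(S_w)_{w\in\Gamma(u)}$ of subsets of $\Omega$, impose

$$\sum_{w\in\Gamma(u)}\ \sum_{\omega\in S_w}(z_{w,\omega}-p)\ \le\ |\Omega|\max\Big\{0,\ \max_{\text{local labelings at }u}\ \sum_{w\in\Gamma(u)}\kappa(S_w,s_w)\Big\}.\tag{3}$$

If there is no local labeling at $u$, the right side is zero. There are constantly many constraints per vertex $u$, so the construction takes polynomial time.

Constraint (3) is a packing constraint on $F=\{(w,\omega):w\in\Gamma(u),\ \omega\in S_w\}$. Its right side lies between 0 and $(1-p)|F|$, which gives (P1). Property (P2) holds with $D=D_W2^{D_U|\Omega|}$. If all $S_w$ equal $\Omega$, the right side is zero. Summing these constraints over $u$ counts each coordinate $D_W$ times, which gives (P3).

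*Yes case.* Suppose that a labeling satisfies all edges. Put $z_{w,\omega}=\xi_{s_w}(\omega)$. This 0/1 vector has $pN$ ones. The left side of (3) equals $|\Omega|\sum_{w\in\Gamma(u)}\kappa(S_w,s_w)$, and the labeling restricts to a local labeling at $u$. Hence (3) holds.

*No case.* Suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Let $z\in P$, and put

$$S_w=\{\omega:z_{w,\omega}>p\},\qquad e_w=\frac1{|\Omega|}\sum_{\omega\in S_w}(z_{w,\omega}-p).$$

For each $u$, apply (3) to these sets. Let $t_u$ be the label of $u$ in a maximizing local labeling, or any label if there is none. Define

$$g_{uw}=\sum_{s:\ \pi_{uw}(s)=t_u}\kappa(S_w,s)^2.$$

Each term $\kappa(S_w,s_w)$ of the maximizing local labeling is at most $\sqrt{g_{uw}}$. So in all cases (3) gives

$$\sum_{w\in\Gamma(u)}e_w\le\sum_{w\in\Gamma(u)}\sqrt{g_{uw}}.\tag{4}$$

By (2), we can give each $w$ a random label that equals $s$ with probability at least $\kappa(S_w,s)^2$, for every $s$. Together with the labels $t_u$, this satisfies the edge $uw$ with probability at least $g_{uw}$. Hence the average of $g_{uw}$ over $E$ is at most $\eta$. Regularity, (4) and the Cauchy–Schwarz inequality now give

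$$\frac1N\sum_{w,\omega}\max\{z_{w,\omega}-p,0\}=\frac1{|E|}\sum_{uw\in E}e_w\le\frac1{|E|}\sum_{uw\in E}\sqrt{g_{uw}}\le\sqrt\eta=\delta.\qquad∎$$

### A.6 Proof of Theorem 5.2

*The reduction.* Fix rational numbers $0\le q^-<q^+\le1$, $p\in(0,1)$ and $M\ge m$, and fix $\delta>0$. Put

$$\Delta=q^+-q^-,\qquad\bar q=q^-+p\Delta,$$

$$H=(1-p)f(q^-)+pf(q^+),\qquad L=f(\bar q)+M\Delta\delta.$$

Take a $(p,D)$-system from Lemma 5.1. Create $N$ products of the fixed type, with $\theta_j=1/N$ and $\rho=0$. Each product in $F_k$ uses one unit of resource $k$. That resource has capacity $C_k/N$, where

$$C_k=q^-|F_k|+\Delta c_k.$$

Write $q_j=Nd_j$ and $q(F)=\sum_{j\in F}q_j$. By (RP1),

$$Z^{\rm con}=\max\Big\{\frac1N\sum_jf(q_j)\ :\ q\in[0,1]^N,\ \ q(F_k)\le C_k\ \ \forall k\Big\}.\tag{5}$$

Under the substitution $q_j=q^-+\Delta z_j$, the capacity constraints say exactly that $z\in P$. In the Yes case, the 0/1 vector gives the value $H$. In the No case, we use that $f$ is nondecreasing and $M$-Lipschitz, so

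$$f(q_j)\le f(\bar q)+M\Delta\max\{z_j-p,0\}.$$

Therefore

$$\text{Yes}\ \Rightarrow\ Z^{\rm con}\ge H,\qquad\qquad\text{No}\ \Rightarrow\ Z^{\rm con}\le L.\tag{6}$$

*Part (a).* Since $\gamma<1$, there are real numbers $q^-<q^+$ and $p\in(0,1)$ with $f(\bar q)=\gamma H$ and $H>0$. By continuity, there are rational ones with $f(\bar q)<(\gamma+\varepsilon)H$. Choose $\delta$ so small that $L<(\gamma+\varepsilon)H$, and apply (6).

*Part (b).* For a rational menu, $f$ and $\hat f$ are piecewise linear with rational breakpoints. Their ratio is monotone between consecutive breakpoints, so it attains its minimum at a rational $\bar q$. Let $q^-$ and $q^+$ be the endpoints of the maximal linear piece of $\hat f$ that contains $\bar q$. We have $f=\hat f$ at both endpoints. Hence $p$ is rational and lies in $(0,1)$, $H=\hat f(\bar q)$, and $f(\bar q)=\gamma H$. By (6) with a small $\delta$, it suffices to show that $Z^{\rm dyn}=H$ in both cases.

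By (P3), every feasible $q$ has average at most $\bar q$. So (RP2) and Jensen's inequality give $Z^{\rm dyn}\le\hat f(\bar q)=H$.

For the reverse inequality, let $q$ be $q^-$ or $q^+$. Lemma 4.1(b) gives a schedule that sells at most $q/N$ of each product and earns $f(q)$. Compress these two schedules to durations $1-p$ and $p$, and run one after the other. The result earns $H$ and sells at most $\bar q/N$ of each product. It is feasible, because (P1) gives $\bar q|F_k|\le C_k$. ∎

### A.7 Proof of Theorem 5.3

Start from the instance of Appendix A.6, and let $Z$ be the value of (5). Remove its resources, and give each of the $N$ products an inventory of 1, which never binds.

For each $k$, add a *substitute* product with $\theta_k=0$, zero cost, the single price $MD$, and purchase probability 1. Its inventory is

$$b_k=\frac{|F_k|-C_k}{ND},$$

which is nonnegative by (P1). A customer who does not buy product $j\in F_k$ moves to substitute $k$ with probability $1/D$. There are no other transitions. The row sums of $\rho$ are at most 1 by (P2), and $\rho^2=0$.

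Suppose that the original products sell $q_j/N$. Then substitute $k$ receives $v_k=(|F_k|-q(F_k))/(ND)$ visits. Its best profit is

$$MD\min\{b_k,v_k\}=MDb_k-\frac MN\max\{q(F_k)-C_k,0\}.$$

Put $T=MD\sum_kb_k$. By (RP1), the value of the new instance is

$$T+\frac1N\max_{q\in[0,1]^N}\Big[\sum_jf(q_j)-M\sum_k\max\{q(F_k)-C_k,0\}\Big].$$

Suppose that $q(F_k)$ exceeds $C_k$ by $e>0$. Since $C_k\ge0$, we can lower the coordinates in $F_k$ by a total of $e$ while keeping them nonnegative. The first sum falls by at most $Me$. The $k$th penalty falls by $Me$, and no other penalty rises. Doing this for each $k$ in turn shows that some maximizer satisfies all constraints of (5). The new value is therefore exactly $T+Z$.

We have $C_k\ge q^-|F_k|$ and $\sum_k|F_k|\le ND$, so $T\le MD(1-q^-)$. Suppose that $L<H$. By (6), it is NP-hard to distinguish a value of at least $T+H$ from a value of at most $T+L$, and

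$$\frac{T+L}{T+H}\le1-\frac{H-L}{H+MD(1-q^-)}.\tag{7}$$

For (a), choose the parameters as in the proof of Theorem 5.2(a). Then $L<H$, and the right side of (7) is a constant smaller than 1.

For (b), choose a rational $A>1$ with $h-h^2\le2\ln A\le h$. Use the type $\tau_A$ and

$$q^-=A^{-2},\qquad q^+=1,\qquad p=\tfrac12,\qquad M=A,\qquad\delta=\varepsilon/2.$$

All products, including those with a single price, are $h$-grids. The number $D$ depends only on $\varepsilon$, and not on $h$. Since $\bar q=(1+A^{-2})/2\ge1/A$, we have $f(\bar q)=\bar q$. Also $H=(1+A^{-1})/2$. Therefore

$$H-L=\frac{A^{-1}-A^{-2}}2-\delta A(1-A^{-2})=\Big(\frac14-\frac\varepsilon2\Big)h+O(h^2).$$

The denominator on the right side of (7) is $1+O(Dh)$. So the right side of (7) is smaller than $1-(1/4-\varepsilon)h$ for all sufficiently small $h$. ∎

### A.8 Proof of Theorems 5.4 and 5.5

*Theorem 5.4.* The algorithms follow from Theorem 4.3 and Lemma 3.1. For hardness under independent demands, and hence under the MC model, apply Theorem 5.2 to $\tau_A$. Take $A$ to be a large integer for the class of all menus, and a rational number slightly below $e^{h/2}$ for $h$-grids.

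For the MNL model, replace $\rho=0$ in these instances by $\rho_{ij}=\lambda/J$. Let $Z_\lambda$ be the resulting value of (CP). For every $d\ge0$ with $\sum_id_i\le1$,

$$\frac1J\le v_j(d)=\frac{1-\lambda\sum_id_i}{J(1-\lambda)}\le\frac1{J(1-\lambda)}.$$

By Lemma 4.1(b), sales that are feasible for $\rho=0$ remain feasible at the same prices. Conversely, if $d$ is feasible in the new instance, then $(1-\lambda)d$ is feasible for $\rho=0$. Thus $Z_0\le Z_\lambda\le Z_0/(1-\lambda)$. A small enough fixed $\lambda$ preserves the gap.

*Theorem 5.5.* For each half of the horizon, solve the conic program of Kleywegt and Shao (2022) with the full capacities. It returns optimal constant prices and assortments for that half. Use the better solution, and offer nothing in the other half. An optimal two-period solution earns at least half of its profit in one period, so this is a $1/2$-approximation.

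For hardness, let $A\ge2$ and $\rho=0$. Give every product zero cost, the price interval $[1,A]$, and the purchase probabilities

$$Q^{(1)}(x)=e^{-A(x-1)},\qquad Q^{(2)}(x)=A^{-2}e^{1-x/A}$$

in the two periods. Both lie in $(0,1]$. Let $\bar Q=(Q^{(1)}+Q^{(2)})/2$. At price $x$, the total sales of product $j$ can be any number in $[0,\theta_j\bar Q(x)]$, independently of the other products. So the problem is (CP) for the type $([1,A],\bar Q,0)$. By Theorem 5.2(a), it suffices to show that this type has $\gamma\le1/2+o(1)$ as $A\to\infty$.

The prices $A$ and 1 give $f(1/(2A^2))\ge1/(2A)$ and $f(1/2)\ge1/2$. Mixing these two points with weights $A/(A+1)$ and $1/(A+1)$ gives

$$\hat f\Big(\frac1{2A}\Big)\ge\frac1{A+1}.$$

Now consider one price $x$ at the sales level $1/(2A)$. If $x\le1+A^{-1/2}$, it earns at most $(1+A^{-1/2})/(2A)$. Otherwise, since $xQ^{(2)}(x)\le1/A$, it earns at most

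$$x\bar Q(x)\le\tfrac12\big(Ae^{-\sqrt A}+1/A\big).$$

Hence $f(1/(2A))\le(1+o(1))/(2A)$, and so $\gamma\le1/2+o(1)$. ∎
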